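# The optimal accuracy of local homeostatic regulation of the spectral radius in input-dominated echo-state networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The ability of a recurrent network to process sequences depends on the spectral radius of its weight matrix. Flow control, a synaptic scaling rule due to Schubert and Gros, tunes this radius from signals available to single neurons, but misses its target when activity is correlated. It has been unclear whether the error is due to the rule or to locality itself.

We answer this question for large Gaussian networks in the input-dominated regime, where activity is imposed by the external drive. A local rule is here any map from the stationary statistics of a neuron's activity and summed recurrent input to its gain. Accuracy is governed by the effective dimension of the afferent activity, the inverse share of its leading principal component.

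If this dimension is at least an integer $d\ge3$, flow control confines the squared spectral radius to within a factor $d/(d-2)$, over all connectivity profiles and weight scales. No local rule achieves a smaller factor. For separable profiles, which include i.i.d. weights, one extra term derived from Stein's identity lowers the relative error to at most $2^{-d/2}$ when $d\ge12$.

Exact regulation remains impossible. For i.i.d. weights and at least $d$ equally strong uncorrelated sources, the smallest achievable error is $e^{-(\lambda+o(1))d}$, with $\lambda=\pi\sinh(\frac14\ln2)$. For $d=1$ and $d=2$, the error of every local rule grows without bound with the range of weight scales, and we determine the order of this growth.

**Keywords:** recurrent networks, homeostasis, synaptic scaling, spectral radius, minimax lower bounds, Stein's identity

## 1 Introduction

Recurrent circuits have to keep their internal feedback within a working range, although no single neuron observes the circuit as a whole. One mechanism available for this purpose is synaptic scaling, by which a neuron multiplies its afferent weights by a common factor (Turrigiano et al., 1998). In echo-state networks, the strength of feedback is customarily measured by the spectral radius of the recurrent weight matrix (Jaeger, 2001).

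Many homeostatic models adapt gains and biases toward prescribed statistics of single-neuron activity (Schrauwen et al., 2008; Cannon and Miller, 2017). Local plasticity has also been reported to drive deep networks toward criticality (Vock and Meisel, 2026). Schubert and Gros (2021) aimed at the spectral radius directly; see also Gros (2021). Their rule, flow control, matches the power of a neuron's recurrent input to the power of its own activity.

In their simulations, flow control was accurate under independent inputs. It overshot under a shared binary input, increasingly so for stronger drive, whereas a nonlocal variant stayed accurate. They required of a plausible rule that it not depend on the network topology, and they expected accuracy to improve as the leading principal component of the activity becomes less dominant.

A related effect is known for batch normalization. There, dividing by a variance estimated from $B$ samples makes gradients in a linear network grow at the rate $(B-2)/(B-3)$ (Yang et al., 2019). These studies all concern particular rules. We know of no earlier bound on the accuracy of local regulation as such.

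Here we determine this accuracy for Gaussian networks whose activity is imposed by the input. The limitation is statistical. If afferent activity spans $d$ dimensions, a neuron sees only $d$ random projections of its weights, however long it averages. Its gain is therefore noisy. The spectral radius averages this noise over the population but retains its bias.

After describing the model, we show in Section 2.4 that flow control is exactly optimal when the topology is unknown. Section 2.5 gives an exponentially more accurate rule for separable connectivity, and Section 2.6 identifies the limit of such improvements. Section 2.7 treats one- and two-dimensional activity. Proofs are collected in Section 5.

## 2 Results

### 2.1 Model

We use the dynamics of Schubert and Gros,

$$
h_i(t)=\sum_{j=1}^N W_{ij}y_j(t),\qquad x_{{\rm r},i}(t)=a_ih_i(t-1),
$$

$$
y_i(t)=\tanh\big(x_{{\rm r},i}(t)+I_i(t)-b_i(t-1)\big),\qquad b_i(t)=b_i(t-1)+\epsilon_{\rm b}[y_i(t)-\mu_{\rm t}]. \tag{1}
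$$

Here $h_i$ is the bare recurrent input, $I_i$ the external input, $a_i$ the gain and $b_i$ the bias. The effective weight matrix is $M=\operatorname{diag}(a)W$, and $\rho(\cdot)$ denotes the spectral radius. Time averages are written $\langle\cdot\rangle$.

#### 2.1.1 Flow control

Flow control with target $R_{\rm t}$ multiplies $a_i$ at each step by $1+\epsilon_{\rm a}\Delta R_i$, where $\Delta R_i=R_{\rm t}^2y_i^2(t-1)-x_{{\rm r},i}^2(t)$. We study the steady state of slow adaptation, $\langle\Delta R_i\rangle=0$, that is,

$$
a_i^2=R_{\rm t}^2\,\frac{\langle y_i^2\rangle}{\langle h_i^2\rangle}. \tag{2}
$$

#### 2.1.2 Corrected flow control

Let $c_i=\langle y_ih_i\rangle/\sqrt{\langle y_i^2\rangle\langle h_i^2\rangle}$. This is the uncentered correlation between $y_i(t-1)$ and $x_{{\rm r},i}(t)$, the two signals that flow control already uses. We multiply the first term of $\Delta R_i$ by $(1-2c_i^2)_+$, where $x_+=\max(x,0)$. The steady state becomes

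$$
a_i^2=R_{\rm t}^2\,\frac{\langle y_i^2\rangle}{\langle h_i^2\rangle}\,(1-2c_i^2)_+ . \tag{3}
$$

### 2.2 Input-dominated activity

In three limits of Eq. (1), the activity follows a pattern $y^*$ that does not depend on the weights.

**Proposition 1.** *Fix $N$, $W$ and the gains.*

*(a) Strong input. Let $y_i^*(t)=\pm1$, $I=\sigma_{\rm ext}y^*$, and keep the biases fixed. Then $y\to y^*$ as $\sigma_{\rm ext}\to\infty$, uniformly in $t\ge1$ and over bounded gains.*

*For (b) and (c), let $0<\epsilon_{\rm b}\le1$, $|y_i^*(t)|<1$ and $I(t)=\operatorname{artanh}y^*(t)+\epsilon_{\rm b}\sum_{k=1}^{t-1}(y^*(k)-\mu_{\rm t})$.*

*(b) Slow input. If $\rho(M)<1-\epsilon_{\rm b}/2$, there are $\delta,C>0$ such that, whenever $\sup_t|y^*(t)|\le\delta$, the network has a trajectory with $\sup_t|y(t)-y^*(t)|\le C\sup_t|y^*(t)-y^*(t-1)|$.*

*(c) Slow readout. For any $M$, the averages of $y$ and $y^*$ over any window of length $T$ differ by $O(1/T)$.*

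All further results concern the limiting regime $y=y^*$. A **network** consists of any fixed number $m$ of groups, each with $N/m$ neurons, and is specified by two ingredients:

- **Activity.** Neurons in group $\alpha$ have activity $y_\alpha(t)\in[-1,1]$, with $\langle y_\alpha^2\rangle>0$. These processes are jointly stationary and ergodic, and independent of $W$. They may be arbitrarily correlated with each other.
- **Connectivity.** The weights are independent. For $i\in\alpha$ and $j\in\beta$, $W_{ij}\sim\mathcal N(0,s_{\alpha\beta}\,m/N)$, with a profile $s_{\alpha\beta}>0$.

We regard signals as vectors with inner product $\langle fg\rangle$ and norm $|f|$. For $i\in\alpha$,

$$
h_i=\sum_\beta g_{i\beta}\,y_\beta,\qquad g_{i\beta}=\sum_{j\in\beta}W_{ij}\sim\mathcal N(0,s_{\alpha\beta}).
$$

Thus $h_i$ is a Gaussian vector with covariance $\Sigma_\alpha=\sum_\beta s_{\alpha\beta}\,y_\beta\otimes y_\beta$. The **effective dimension** of the network is $\min_\alpha\operatorname{tr}\Sigma_\alpha/\|\Sigma_\alpha\|$.

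A network is **separable** if $s_{\alpha\beta}=u_\alpha v_\beta$. This permits arbitrary differences between groups in incoming and outgoing strength. It is **uniform with $n$ sources** if its weights are i.i.d. and it has $n$ groups with orthogonal activities of equal norm. Its effective dimension is then $n$. The homogeneous binary protocol of Schubert and Gros, at strong drive, is the case $n=1$.

### 2.3 Local rules and the spectral radius

A **local rule** is a Borel map, common to all neurons, from the stationary law of the process $(y_i(t),h_i(t))_t$ to a gain $a_i\ge0$. It may use time averages of any functions of these two signals, at any lags. It does not read individual synapses or inject probe signals.

With $\mathbb E$ denoting the average over weights, put

$$
\Gamma_{\alpha\beta}=\mathbb E[a_\alpha^2]\,s_{\alpha\beta},\qquad R_{\rm a}^2=\rho(\Gamma), \tag{4}
$$

where $a_\alpha$ is the gain of a neuron in group $\alpha$. We set $R_{\rm a}=\infty$ if an entry is infinite. For gains independent of the weights, Eq. (4) is the known formula for the spectral radius (Rajan and Abbott, 2006; Aljadeff et al., 2015; Alt et al., 2021). Adapted gains depend on the weights, but the formula survives.

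**Proposition 2.** *Clip the gains of a local rule to $[1/L,L]$. As $N\to\infty$, $\rho(M)$ converges in probability to the value $R_{\rm a}$ of the clipped rule. As $L\to\infty$, this value tends to $R_{\rm a}$ of the original rule.*

For clipped rules that are continuous in the second moments, such as (2) and (3), Proposition 1(a) also shows that self-consistent gains of the full dynamics converge to those studied here as binary drive becomes strong.

We measure accuracy on a class of networks by the **distortion**

$$
\kappa=\sup R_{\rm a}^2\,/\inf R_{\rm a}^2,
$$

taken to be infinite if the supremum is infinite or the infimum is zero. Exact regulation means $\kappa=1$. Multiplying all gains by a constant leaves $\kappa$ unchanged, so a lower bound on $\kappa$ cannot be evaded by recalibration.

### 2.4 Optimality of flow control

**Theorem 1.** *Let $d>2$. In every network of effective dimension at least $d$, flow control gives*

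$$
R_{\rm t}^2\le R_{\rm a}^2\le\frac d{d-2}\,R_{\rm t}^2 .
$$

*If $d\ge3$ is an integer, every local rule has distortion at least $d/(d-2)$ on this class.*

The networks used for the lower bound differ from uniform ones only in having weaker connections within groups.

### 2.5 Reducing the correlation-induced error

In a uniform network with $n\ge3$ sources, flow control overshoots $R_{\rm t}^2$ by the factor $n/(n-2)$. A neuron does not know $n$, but the population mean of $c_i^2$ is $1/n$. The factor $1-2c_i^2$ therefore cancels the overshoot on average. Stein's identity extends this cancellation to arbitrary activity covariances. The only remaining error comes from taking the positive part.

**Theorem 2.** *In every separable network of effective dimension at least $d>2$, corrected flow control gives a value of $R_{\rm a}$ between $R_{\rm t}$ and that of flow control. If $d\ge12$, then*

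$$
R_{\rm t}^2\le R_{\rm a}^2\le(1+2^{-d/2})\,R_{\rm t}^2 .
$$

At $d=20$, the worst-case error in the radius falls from about $5.4\%$ to less than $0.05\%$.

### 2.6 The limit of accuracy

Since a squared gain cannot be negative, some error remains under every rule.

**Theorem 3.** *For an integer $d\ge3$, let $\kappa_d$ be the infimum of the distortions of all local rules on uniform networks with at least $d$ sources. Then $\kappa_d>1$, and as $d\to\infty$,*

$$
\kappa_d-1=e^{-(\lambda+o(1))d},\qquad \lambda=\pi\sinh\!\Big(\frac{\ln2}4\Big)=0.547\ldots
$$

*This rate is attained by rules of the form (3), with $(1-2c_i^2)_+$ replaced by a continuous nonnegative function of $c_i^2$ that depends on $d$.*

Uniform networks are separable. The optimal error on separable networks is thus $e^{-\Theta(d)}$, with an exponent between $\frac12\ln2$ and $\lambda$.

### 2.7 One- and two-dimensional activity

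In low dimension, accuracy depends on the range of weight scales that the rule must handle.

**Theorem 4.** *Fix $q_0>0$ and $K>1$. Consider all networks of effective dimension at least $d$ with $q_0\le\operatorname{tr}\Sigma_\alpha\le K^2q_0$ for every $\alpha$. The optimal distortion of a local rule satisfies*

$$
K\le\kappa\le\sqrt{2\pi}\,K\quad(d=1),\qquad \tfrac12\ln K\le\kappa\le2\ln(1+K^2)\quad(d=2).
$$

*The lower bounds hold already on uniform networks. The upper bounds are achieved by $a_i^2=R_{\rm t}^2\langle y_i^2\rangle/(\langle h_i^2\rangle+q_0)$.*

With a single source, a $K$-fold uncertainty in the weights therefore leaves at least a $\sqrt K$-fold uncertainty in the spectral radius.

## 3 Discussion

Theorem 1 gives a quantitative form, in the input-dominated regime, to the expectation that higher-dimensional activity makes flow control more precise. It also shows that a rule which must work for every connectivity profile gains nothing in the worst case from higher moments or temporal correlations.

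Theorem 2 escapes this bound because, in a separable network, each neuron is a sample from the population that it listens to. Its correlation with its own input then carries information about the dimension of that population's activity. When connections between neurons of the same activity have unknown strength, this information is lost.

The results have several restrictions. They concern steady-state gains, and we have not analyzed convergence of the adaptation. The weights are dense and Gaussian. We have not treated fast input of moderate strength, as used in the simulations of Schubert and Gros, where a neuron's activity depends appreciably on its own afferent weights. Whether Eq. (3) keeps its advantage there is open, as is the exact exponent for general separable networks.

## 4 Conclusion

For input-dominated Gaussian networks, the worst-case error of flow control is the unavoidable cost of being both local and independent of topology. If the connectivity is known to be separable, one additional correlation makes the error exponentially small in the dimension of the activity. No local rule removes it entirely.

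## 5 Materials and methods

Constants $c,C>0$ may change from line to line.

### 5.1 Input-dominated limits: proof of Proposition 1

Part (a) holds because $x_{\rm r}$ and $b$ are bounded.

For the other parts, put $e(t)=b(t)-\epsilon_{\rm b}\sum_{k=1}^t(y^*(k)-\mu_{\rm t})$ and $v(t)=x_{\rm r}(t)-e(t-1)$. Then

$$
y(t)=\tanh\big(\operatorname{artanh}y^*(t)+v(t)\big),\qquad e(t)=e(t-1)+\epsilon_{\rm b}\big(y(t)-y^*(t)\big).
$$

Choose $C$ bounding all $|x_{{\rm r},i}|$ and $|e_i(0)|$. The value $e_i(t)$ is nondecreasing in both $e_i(t-1)$ and $x_{{\rm r},i}(t)$, and equals $\pm C$ when both do. Hence $|e_i(t)|\le C$ for all $t$. Telescoping proves (c).

For (b), write $y(t)-y^*(t)=D_tv(t)$, where $D_t$ is diagonal and close to the identity when $y^*$ and $v$ are small. Then

$$
v(t+1)=v(t)+(M-\epsilon_{\rm b})D_tv(t)-MD_{t-1}v(t-1)+M\big(y^*(t)-y^*(t-1)\big).
$$

For $D_t\equiv1$, the characteristic roots solve $z(z-1+\epsilon_{\rm b})=\zeta(z-1)$, with $\zeta$ an eigenvalue of $M$. Clearly $z\ne1$. If $|z|\ge1$, then $\operatorname{Re}\frac1{z-1}\ge-\frac12$, which forces $|\zeta|\ge1-\epsilon_{\rm b}/2$. The homogeneous recursion is therefore a contraction in a suitable norm, and remains one for $D_t$ near the identity. Choose the initial state so that $v(0)=v(1)=0$. Induction gives (b) for small $\delta$. ∎

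### 5.2 Spectral radius with adapted gains: proof of Proposition 2

We use two published facts. Let $X$ be a real $N\times N$ matrix with independent centered Gaussian entries, whose variances $S_{ij}$ lie in $[c/N,C/N]$ and satisfy $\rho(S)\to R^2$. With probability tending to one:

- **(F1)** For fixed $R'>R$, $\|(z-X)^{-1}\|$ is bounded by a constant on $|z|\ge R'$ (Erdős et al., 2018, Lemma 3.5 and Corollary 3.6).
- **(F2)** For fixed $R'<R$, at least a fixed positive fraction of the eigenvalues have modulus above $R'$ (Alt et al., 2018, Proposition 2.4; Alt et al., 2021, Theorem 2.3).

The limit $L\to\infty$ follows from monotone and dominated convergence. So let the gains lie in $[1/L,L]$, and put $R^2=\rho(\Gamma)$.

Let $V$ be the $N\times m$ matrix of normalized group indicators. The gains depend only on $WV$, which is independent of $W(1-VV^\top)$. With an independent copy $W'$ of $W$, set

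$$
X=\operatorname{diag}(a)\big[W(1-VV^\top)+W'VV^\top\big],\qquad Y=MV-XV .
$$

Then $M=X+YV^\top$, and these matrices have bounded norm with high probability. Given $WV$, the matrix $X$ satisfies the hypotheses above. Indeed, the nonzero eigenvalues of its variance matrix are those of $\Gamma$ with $\mathbb E[a_\alpha^2]$ replaced by the empirical group mean.

**Upper bound.** We use the determinant criterion for outliers, as in Tao (2013). Fix $R<R'<R''$. By (F1) and Cauchy's formula, $\|X^k\|\le CR'^k$ for all $k$. For $|z|\ge R''$,

$$
\frac{\det(z-M)}{\det(z-X)}=\det\Big(1-\sum_{k\ge0}z^{-k-1}\,V^\top X^k(MV-XV)\Big). \tag{5}
$$

Condition on $WV$, which fixes $MV$. For fixed $k\ge1$ and unit vectors $u,v$, the Gaussian Poincaré inequality gives $\operatorname{Var}(u^\top X^kv)=O(1/N)$.

The mean $\mathbb EX^k$ is diagonal, because conjugation by diagonal sign matrices preserves the law of $X$. Its entries are sums over closed walks that use each directed edge an even number of times. Such a walk visits at most $k/2$ vertices, including its fixed starting point. Hence $\|\mathbb EX^k\|=O(1/N)$.

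Only the term $V^\top MV$ therefore survives in (5). By the law of large numbers it converges to the matrix $\Lambda_{\alpha\beta}=\mathbb E[a_ig_{i\beta}]$, $i\in\alpha$. If $\Lambda w=\zeta w$, Cauchy–Schwarz gives

$$
|\zeta|^2|w_\alpha|^2\le\sum_\beta\Gamma_{\alpha\beta}|w_\beta|^2,
$$

so $|\zeta|\le R$ by Perron–Frobenius theory. Thus (5) converges uniformly, in probability, to $\det(1-\Lambda/z)$, which is bounded away from zero. It follows that $\rho(M)<R''$ with high probability.

**Lower bound.** Fix $0<R'<R$, and let $\oint$ denote the mean over $|z|=R'$. If $\rho(M)\le R'$, Jensen's formula and (F2), applied at a radius between $R'$ and $R$, give

$$
cN\le\oint\ln\frac{|\det(z-X)|}{|\det(z-M)|}\le m\oint\ln\big(1+C\|(z-M)^{-1}\|\big).
$$

It suffices to show that the last mean is $O(\ln N)$ in probability.

Complete $V$ to an orthonormal basis $(V,V_\perp)$, each vector supported in one group. In this basis, let $Z=z-V^\top MV$ be the upper left block of $z-M$, and let $\mathcal S$ be its Schur complement. When $\|M\|\le C$, block inversion gives

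$$
\|(z-M)^{-1}\|\le C(1+\|Z^{-1}\|)^2(1+\|\mathcal S^{-1}\|).
$$

As $Z$ has fixed size, Cramer's rule and Jensen's formula give $\oint\ln(1+\|Z^{-1}\|)=O(1)$.

Given $WV$, the entries of $MV_\perp$ are independent centered Gaussians of variance at least $c/N$. Write this matrix as a sum $G+G'$ of independent matrices, where $G$ has i.i.d. $\mathcal N(0,c/N)$ entries. Condition also on $G'$ and $V^\top G$. Then $\mathcal S$ is a fixed complex matrix minus the i.i.d. Gaussian matrix $V_\perp^\top G$.

If $\|\mathcal S^{-1}\|>t$, some column of $\mathcal S$ is within $\sqrt N/t$ of the span of the others. A unit normal to that span has real or imaginary part of norm at least $2^{-1/2}$. The Gaussian density bound and a union bound give $\mathbb P(\|\mathcal S^{-1}\|>t)\le CN^2/t$. Hence $\mathbb E\ln(1+\|\mathcal S^{-1}\|)=O(\ln N)$ uniformly in $z$. Fubini's theorem and Markov's inequality finish the proof. ∎

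### 5.3 Flow control: upper bounds in Theorems 1 and 4

Let $Q$ be a covariance with $\operatorname{tr}Q=1$ and $\|Q\|\le1/d$. Concavity gives $\ln(1+kp)\ge dp\ln(1+k/d)$ for $0\le p\le1/d$ and $k\ge0$. Thus

$$
\det(1+kQ)^{-1/2}\le(1+k/d)^{-d/2}. \tag{6}
$$

For $i\in\alpha$ put $\Theta_\alpha=|h_i|^2/\operatorname{tr}\Sigma_\alpha$. Jensen's inequality and (6) give, for $\eta\ge0$,

$$
\frac1{1+\eta}\le\mathbb E\,\frac1{\Theta_\alpha+\eta}\le\int_0^\infty e^{-\eta t}(1+2t/d)^{-d/2}\,dt . \tag{7}
$$

Let $q_\alpha=|y_\alpha|^2$. Under flow control, $(\Gamma q)_\alpha=R_{\rm t}^2q_\alpha\,\mathbb E[1/\Theta_\alpha]$. The Perron root lies between the smallest and largest of the ratios $(\Gamma q)_\alpha/q_\alpha$. At $\eta=0$ the integral in (7) equals $d/(d-2)$, which proves the first part of Theorem 1.

For the rule in Theorem 4, the same argument applies with $\eta=q_0/\operatorname{tr}\Sigma_\alpha\in[K^{-2},1]$. The left side of (7) is at least $1/2$. For $d=1$, the right side is at most $\int_0^\infty e^{-t/K^2}(2t)^{-1/2}dt=K\sqrt{\pi/2}$. For $d=2$, it is at most $\ln(1+K^2)$, by $1/(1+t)\le(1-e^{-t})/t$ and Frullani's integral. ∎

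### 5.4 Corrected flow control: proof of Theorem 2

Normalize $s_{\alpha\beta}=u_\alpha v_\beta$ so that $Q=\sum_\beta v_\beta\,y_\beta\otimes y_\beta$ has trace one. Then $\|Q\|\le1/d$. A neuron in group $\alpha$ receives $\sqrt{u_\alpha}\,h$, with $h\sim\mathcal N(0,Q)$. Since $\Gamma$ has rank one, its spectral radius is its trace, and

$$
\frac{R_{\rm a}^2}{R_{\rm t}^2}=\sum_\alpha v_\alpha\,\mathbb E\Big(\frac{|y_\alpha|^2}{|h|^2}-\frac{2\langle y_\alpha h\rangle^2}{|h|^4}\Big)_+ .
$$

Without the positive part, the sum is

$$
\mathbb E\Big[\frac{\operatorname{tr}Q}{|h|^2}-\frac{2\,h^\top Qh}{|h|^4}\Big]
=\mathbb E\operatorname{tr}\Big(Q\,\nabla\frac h{|h|^2}\Big)
=\mathbb E\Big[h^\top\frac h{|h|^2}\Big]=1 .
$$

This is Gaussian integration by parts (Stein, 1981), applied to the vector field of James and Stein (1961). To justify it, use $h/(|h|^2+\eta)$ and let $\eta\to0$, noting that $\mathbb E|h|^{-2}<\infty$ by (7). We obtain $R_{\rm a}\ge R_{\rm t}$. The comparison with flow control follows from $(1-2c_i^2)_+\le1$.

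Since $\sum_\alpha v_\alpha|y_\alpha|^2=1$, the excess $R_{\rm a}^2/R_{\rm t}^2-1$ is at most the maximum of $\mathbb E[J_+/|h|^4]$ over unit vectors $w$, where $J=2(w^\top h)^2-|h|^2$. We use

$$
|h|^{-4}=\int_0^\infty te^{-t|h|^2}dt,\qquad J_+\le\frac{e^{\theta J}}{e\theta},\qquad \theta=t+\frac{d-1}2 .
$$

Put $k=4t+d-1$. Then $w^\top Q(1+kQ)^{-1}w\le1/(d+k)$. Together with (6), this gives

$$
\mathbb Ee^{-t|h|^2+\theta J}
=\frac{\det(1+kQ)^{-1/2}}{\sqrt{1-(k+d-1)\,w^\top Q(1+kQ)^{-1}w}}
\le\sqrt d\,(1+k/d)^{-(d-1)/2}.
$$

Using $\theta\ge(d-1)/2$ and integrating over $t$, we find for $d>5$

$$
\mathbb E\frac{J_+}{|h|^4}\le\frac{d^{5/2}\,(2-1/d)^{-(d-5)/2}}{2e\,(d-1)(d-3)(d-5)}
\le\frac{1.34\,d^{5/2}}{(d-1)(d-3)(d-5)}\;2^{-d/2}.
$$

The last step uses $(1-\frac1{2d})^{-(d-5)/2}\le e^{1/4}$. The prefactor decreases in $d$ and is below one at $d=12$. ∎

### 5.5 Test networks: lower bounds in Theorems 1 and 4

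Let $\xi(t)$ be a nonzero stationary ergodic process in the unit ball of $\mathbb R^{\bar n}$ whose law is invariant under orthogonal maps. For example, take a uniform point on a sphere and redraw it with a fixed probability at each step. This process can be as weak and as slow on average as desired. In each argument, $\bar n$ is fixed and at least the largest number of groups used.

The network $\mathcal T(n,s_0,s)$ has activities $\xi_1,\dots,\xi_n$, with $s_{\alpha\alpha}=s_0$ and $s_{\alpha\beta}=s$ for $\alpha\ne\beta$. By invariance, a neuron in group $\alpha$ with summed weights $g$ sees the law of

$$
\big(\xi_1,\;g_\alpha\xi_1+|g_\perp|\,\xi_2\big),\qquad |g_\perp|^2=\sum_{\beta\ne\alpha}g_\beta^2 .
$$

Any local rule therefore reduces to $a^2=f(g_\alpha,|g_\perp|^2)$, with the same $f\ge0$ for all $n,s_0,s$. With $Z$ standard normal and independent of the chi-squared variable,

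$$
R_{\rm a}^2(n,s_0,s)=\big(s_0+(n-1)s\big)\,\mathbb Ef\big(\sqrt{s_0}\,Z,\;s\chi^2_{n-1}\big). \tag{8}
$$

For rules using only $\langle y_i^2\rangle$, $\langle y_ih_i\rangle$ and $\langle h_i^2\rangle$, Eq. (8) also holds with independent symmetric binary sources. For these rules, all our lower bounds thus apply under strong binary input as well.

Write $R_-^2$ and $R_+^2$ for the infimum and supremum of $R_{\rm a}^2$ on the class in question. We may assume both are positive and finite. For $n>d$ let $B_n\sim\operatorname{Beta}(\frac d2,\frac{n-d}2)$, independent of everything else, and put $B_d=1$. Then

$$
B_n\chi_n^2\sim\chi_d^2,\qquad \mathbb E[1/B_n]=\frac{n-2}{d-2}\quad(d\ge3). \tag{9}
$$

The first identity says that low-dimensional input looks like high-dimensional input with a random weight scale.

**Theorem 1.** For $0<s_0\le1$, Eqs. (8) and (9) give

$$
\frac{R_{\rm a}^2(d+1,s_0,1)}{s_0+d}=\mathbb E\,\frac{R_{\rm a}^2(n+1,s_0,B_n)}{s_0+nB_n}.
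$$

The network on the left has effective dimension at least $d$. So do those on the right when $B_n\ge s_0$. Therefore

$$
\frac{R_+^2}{R_-^2}\ge d\;\mathbb E\frac{\mathbf 1\{B_n\ge s_0\}}{s_0+nB_n}\;\longrightarrow\;\frac d{d-2}\cdot\frac{n-2}n\qquad(s_0\to0).
$$

Letting $n\to\infty$ completes the proof. ∎

**Uniform networks.** Take $s_0=s$ and write $R_{\rm a}^2(n,s)$. For $n\ge2$, the variable $z=|g_\perp|/|g|=\sqrt{1-c_i^2}$ is independent of $|g|^2\sim s\chi_n^2$. Its law on $[0,1]$ is

$$
d\nu_n=\gamma_nz^{n-2}\,d\nu,\qquad d\nu=\frac{dz}{\sqrt{1-z^2}},
$$

where $1\le\gamma_n\le C\sqrt n$ for $n\ge3$. After averaging over the sign of $g_\alpha$, write $f=\tilde f(|g|^2,z)$. For fixed $s$ put $\varphi(z)=\mathbb E\tilde f(s\chi_d^2,z)\ge0$. By (9),

$$
\int\varphi\,d\nu_n=\mathbb E\,\frac{R_{\rm a}^2(n,sB_n)}{n\,sB_n},\qquad d\le n\le\bar n . \tag{10}
$$

**Theorem 4.** Rescaling $s$, we may assume that the admissible range is $1\le ns\le K^2$.

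For $d=1$, take $n=1$. By (8),

$$
\frac{R_{\rm a}^2(1,s)}{\sqrt s}=\frac1{\sqrt{2\pi}}\int f(g,0)\,e^{-g^2/2s}\,dg ,
$$

which is nondecreasing in $s$. Hence $R_{\rm a}^2(1,K^2)\ge K\,R_{\rm a}^2(1,1)$.

For $d=2$, use (10) with $s=K^2/2$. The case $n=2$ gives $\int\varphi\,d\nu_2\le R_+^2/K^2$. For $n=4$, the variable $4sB_4$ is uniform on $[0,2K^2]$. Restricting it to $[1,K^2]$ gives $\int\varphi\,d\nu_4\ge R_-^2(\ln K)/K^2$. Since $\nu_4=2z^2\nu_2\le2\nu_2$, we obtain $\kappa\ge\frac12\ln K$. ∎

### 5.6 The optimal exponent: proof of Theorem 3

We reduce the problem to an extremal problem for analytic functions. Polyanskiy et al. (2017) combined duality with complex analysis in a similar way for another estimation problem. Building polynomials by discretizing a potential is a classical technique (Saff and Totik, 1997). The standard facts on subharmonic functions are in Ransford (1995).

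Put $r=2^{-1/2}$ and $\tau_n=1-2/n=\int(2z^2-1)\,d\nu_n$.

#### 5.6.1 A potential on the slit disc

**Lemma.** *Let $0<r_1<r_2$ and $\lambda'=\pi\sinh(\frac12\ln\frac{r_2}{r_1})$. There is a function $U$ on $|z|<r_2$ with the following properties.*

1. *$U-\ln|z/r_2|$ is bounded, continuous and subharmonic. It is harmonic off the slit $[r_1,r_2)$ and tends to zero at every boundary point other than $r_2$.*
2. *$U=-\lambda'$ on the slit, and $U\le-\lambda'$ on $(0,r_1]$.*

*Proof.* Scale to $r_2=1$. The map $w=(1-z)^2/(4z)$ takes the disc conformally onto the complement of $[-1,0]$ in the Riemann sphere. It takes the slit to $(0,w_0]$ and $(0,r_1]$ to $[w_0,\infty)$, where $\pi\sqrt{w_0}=\lambda'$. For $\operatorname{Im}w\ge0$ define, with principal roots,

$$
U=-\lambda'-\operatorname{Re}\int_{w_0}^w\frac{\sqrt{t-w_0}}{t\sqrt{t+1}}\,dt ,
$$

and extend by $U(\bar w)=U(w)$.

The integrand is real on $(-\infty,-1)$ and positive on $(w_0,\infty)$. By reflection, $U$ is harmonic across both intervals, and $U\le-\lambda'$ on the second. On $(0,w_0)$ and $(-1,0)$ the integrand is imaginary, so $U$ is constant on each. It equals $-\lambda'$ on $(0,w_0]$. Passing above the pole at zero adds $\pi i\cdot i\sqrt{w_0}=-\lambda'$ to the integral. Thus $U=0$ on $[-1,0)$, and $U$ is bounded near zero.

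At infinity, $U=-\ln|w|+O(1)=\ln|z|+O(1)$, so $U-\ln|z|$ has a removable singularity at $z=0$. Finally, the integrand is a positive multiple of $i$ on $(0,w_0)$. Hence $U$ increases away from the open slit on both sides and is subharmonic there. The tip is a removable point. ∎

For $(r_1,r_2)=(r,1)$ we have $\lambda'=\lambda$. Below, $\delta>0$ is small enough that $\lambda'<1$, and constants may depend on $\delta$.

#### 5.6.2 Lower bound

Consider a rule of finite distortion $\kappa$. Take $s=1$ in (10) and put $\psi=(d-2)\varphi/R_-^2\ge0$. By (9),

$$
\tau_n\le\int\psi\,d\nu_n\le\kappa\,\tau_n,\qquad d\le n\le\bar n .
$$

Any polynomial $P=\sum_{n=d}^{\bar n}p_nz^{n-2}$ that is nonnegative on $[0,1]$ therefore satisfies

$$
\int(1-2z^2)P\,d\nu\le\int(\psi+1-2z^2)P\,d\nu\le(\kappa-1)\sum_n|p_n| . \tag{11}
$$

As $\bar n$ is arbitrary, the degree of $P$ is unrestricted. For $P=z^{d-2}(1-z)^k$ with $k$ large, the left side is positive. Hence $\kappa_d>1$.

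For the rate, apply the Lemma with $r_1=r-\delta$ and $r_2=1+\delta$. The Riesz representation gives a positive measure $\mathfrak m$ on the slit with

$$
U(z)-\ln|z/r_2|=\int\ln|\beta_t(z)|\,d\mathfrak m(t),\qquad \beta_t(z)=\frac{r_2(z-t)}{r_2^2-tz}.
$$

We claim that there are finite products $H_d=\prod_j\beta_{t_j}$ such that

$$
\tfrac2d\ln|H_d(z)|\le U(z)-\ln|z/r_2|+o(1) \tag{12}
$$

uniformly on $[0,1]$, with equality up to $o(1)$ on compact subsets of $[0,r_1)$.

First discard the part of $\mathfrak m$ near $r_2$. The potential of that part is continuous on $[0,1]$ and tends monotonically to zero as the part shrinks, hence uniformly by Dini's theorem. Next approximate the remaining finite measure weakly by $\frac2d\sum_j\delta_{t_j}$, with the $t_j$ in its support. This gives uniform convergence away from the slit. For the upper bound, use the continuous kernels $\max(\ln|\beta_t|,-\ell)$. As $\ell\to\infty$, their integrals decrease to a continuous limit, again uniformly. A diagonal choice proves the claim.

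Since $|H_d|\le1$ on $|z|\le r_2$, its $j$th Taylor coefficient is at most $r_2^{-j}$ in modulus. Its Taylor polynomial $\tilde H_d$ of degree $Cd$ is thus within $e^{-d}$ of $H_d$ on $[0,1]$. Set

$$
P(z)=z^{d-2}\,\tilde H_d(z)^2\Big(\frac{1-z}2\Big)^{\lfloor\delta d\rfloor},\qquad
\tilde U(z)=U(z)+\ln r_2+\delta\ln\frac{1-z}2 .
$$

Then $P\ge0$ on $[0,1]$ and $\sum_n|p_n|\le C$. The truncation error is negligible wherever $U>-1$. By (12), $P\le e^{d(\tilde U(r)+o(1))}$ on $[r,1]$.

Because $U$ is constant on the slit, $\tilde U(r_1)>\tilde U(r)$. By continuity, $\tilde U>\tilde U(r)$ on some closed interval just to the left of $r_1$. There $P=e^{d(\tilde U+o(1))}$, so this interval outweighs the entire negative part of the left side of (11). For large $d$ we obtain

$$
\kappa_d-1\ge c\,e^{d\tilde U(r)}.
$$

As $\delta\to0$, $\tilde U(r)\to-\lambda$.

#### 5.6.3 Upper bound

For continuous $\psi\ge0$ on $[0,1]$, consider the rule $a_i^2=R_{\rm t}^2\,\psi\big(\sqrt{1-c_i^2}\big)\langle y_i^2\rangle/\langle h_i^2\rangle$. In any uniform network with $n$ sources it gives

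$$
R_{\rm a}^2=R_{\rm t}^2\,\tau_n^{-1}\int\psi\,d\nu_n .
$$

The sequences $(\int\psi\,d\nu_n)_{n\ge d}$ converge to $\psi(1)$ and form a convex cone in the space of convergent sequences. Let $\varepsilon$ be the supremum-norm distance of $(\tau_n)$ from this cone. Since $\tau_n\ge1/3$, we have $\kappa_d\le(1+3\varepsilon)/(1-3\varepsilon)$ when $\varepsilon<1/3$. It remains to bound $\varepsilon$.

By the Hahn–Banach theorem, there are coefficients $\alpha_n$ and $\alpha_\infty$, of total absolute value at most one, defining a functional that is nonnegative on the cone and equals $-\varepsilon$ at $(\tau_n)$. The function

$$
P(z)=\sum_{n\ge d}\alpha_n\gamma_nz^{n-2}
$$

is analytic in the unit disc, and the measure $P\,d\nu+\alpha_\infty\delta_1$ is nonnegative. Thus $P\ge0$ on $[0,1)$ and $\alpha_\infty\ge0$. Evaluating the functional at $(\tau_n)$ gives

$$
\varepsilon+\int_r^1(2z^2-1)P\,d\nu\le\int_0^r(1-2z^2)P\,d\nu\le p_*:=\max_{[0,r]}P . \tag{13}
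$$

We may assume $p_*\ge e^{-d}$, since $\lambda<1$.

Take $r_1=r+\delta$ and $r_2=1-\delta$. On $|z|\le r_2$, the function $P$ is bounded by $C$ and is within $e^{-d}$ of a polynomial of degree $Cd$. By Markov's polynomial inequality, the maximum of such a polynomial on a fixed interval is at most $Cd^2$ times its $L^1$ norm there. Eq. (13) gives $\int_{r_1}^{r_2}P\,dz\le Cp_*$, and hence

$$
\max_{[r_1,r_2]}P\le Cd^2p_* .
$$

With $U$ from the Lemma, $\ln|P|-(d-2)U$ is subharmonic and bounded above on the slit disc, because $P$ vanishes to order $d-2$ at zero. Put $A=\ln p_*+(d-2)\lambda'$. The boundary values of this function are at most $C$ on the circle, apart from the point $r_2$, and at most $A+\ln(Cd^2)$ on the slit. At a maximizer of $P$ on $[0,r]$ its value is at least $A$.

Let $\omega$ be the harmonic measure of the slit seen from that maximizer. It is bounded away from one, uniformly on $[0,r]$. The two-constants theorem gives

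$$
A\le(1-\omega)\,C+\omega\big(A+\ln(Cd^2)\big),
$$

so $A\le C\ln d$. Therefore $\varepsilon\le p_*\le d^{C}e^{-\lambda'd}$. Letting $\delta\to0$ completes the proof. ∎
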